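\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cmp}[1]{\langle #1\rangle}
\DeclareMathOperator{\rr}{r}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{The H-matrix radius in the spectral norm:\\ constant-factor approximation and hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tolerance radius of a matrix property is the distance from a given matrix to the nearest matrix without that property. Hlad\'{\i}k derived formulas for the radii of several properties used in optimization. For H-matrices in the spectral norm he obtained only bounds, which can differ by a factor $\sqrt n$ or more. We remove the dependence on the dimension. We give a deterministic polynomial-time algorithm that, for any H-matrix, finds a perturbation destroying the H-matrix property whose spectral norm is within a factor $5+\eps$ of the minimum. This is best possible up to the value of the constant: approximation within some factor greater than one is NP-hard, even for symmetric, strictly diagonally dominant matrices. We also determine the H-matrix radius exactly for every monotone absolute norm, and we show that the P-matrix radius is hard to approximate even within exponential factors.
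\end{abstract}

\section{Introduction}

Many results in optimization apply only when a data matrix belongs to a special class. H-matrices are a typical example. An H-matrix with a positive diagonal is a P-matrix, so its linear complementarity problems are uniquely solvable, and unlike a general P-matrix it can be recognized in polynomial time. When the data are inexact, one needs to know how large an error the matrix can absorb before it leaves the class. This paper shows that, in the spectral norm, this quantity can be computed up to an absolute constant factor, and that the factor cannot be brought arbitrarily close to one unless $\mathrm{P}=\mathrm{NP}$.

\paragraph{Notation.}
All matrices are real, and $n\geq2$. We write $e$ for the vector of ones, $E$ for a matrix of ones and $e_i$ for the $i$th unit vector. The relations $\leq$ and $<$, the absolute value $|X|$ and the product $X\circ Y$ are entrywise, whereas $\preceq$ and $\prec$ refer to the semidefinite order. We put $x_+:=\max\{x,0\}$, and $x_+^2$ means $(x_+)^2$. The spectral radius is denoted by $\rho$.

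\paragraph{Matrix norms.}
We use the spectral norm $\|X\|_2$, the Frobenius norm $\|X\|_F$, the maximum absolute row sum $\|X\|_\infty$, the max-norm $\|X\|_{\max}=\max_{i,j}|x_{ij}|$, and the nuclear norm
$$
\|X\|_*=\sum_i\sigma_i(X)=\max_{\|Y\|_2\leq1}\tr(X^TY).
$$
A norm is \emph{monotone absolute} if $|X|\leq|Y|$ implies $\|X\|\leq\|Y\|$. The \emph{regularity radius} $\rr(M)$ is the distance from $M$ to the singular matrices in a given norm. It equals $\sigma_{\min}(M)$ in the spectral and Frobenius norms. If $M^{-1}\geq0$, it equals $1/(e^TM^{-1}e)$ in the max-norm \cite{PolRoh}.

\paragraph{Special matrices.}
A \emph{P-matrix} has all principal minors positive. Let $M$ have nonpositive off-diagonal entries. It is an \emph{M-matrix} if it satisfies the following equivalent conditions \cite[Chapter~6]{BerPle}:
\begin{itemize}
\item $M$ is nonsingular and $M^{-1}\geq0$;
\item every eigenvalue of $M$ has a positive real part;
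\item there is no $v\geq0$, $v\neq0$, with $Mv\leq0$.
\end{itemize}
The \emph{comparison matrix} $\cmp{A}$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$, and $A$ is an \emph{H-matrix} if $\cmp{A}$ is an M-matrix. The \emph{H-matrix radius} of an H-matrix $A\in\R^{n\times n}$ is
$$
\delta^*=\delta^*(A):=\min\{\|X\|;\ A+X\mbox{ is not an H-matrix}\}.
$$
The minimum exists because H-matrices form an open set. The norm is the spectral one unless stated otherwise.

Changing the signs of rows does not affect $\delta^*$ in the spectral norm or in a monotone absolute norm, so we assume $a_{ii}>0$ throughout. The \emph{sign matrix} $S$ of $A$ is defined by $s_{ii}:=-1$ and, for $i\neq j$, by $s_{ij}:=1$ if $a_{ij}\geq0$ and $s_{ij}:=-1$ otherwise. It records the directions in which the entries of $\cmp A$ decrease.

\paragraph{Tolerance radii.}
Hlad\'{\i}k \cite{Hla} determined the radii of positive definiteness, total positivity, inverse nonnegativity, and the M-matrix and inverse M-matrix properties. In the spectral norm all of them are computable in polynomial time. Two of his classes were left without an efficient method. The P-matrix radius is
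\begin{align}\label{eqPrad}
\delta^*_P=\min\{\sigma_{\min}(\hat A);\ \hat A\mbox{ is a principal submatrix of }A\},
\end{align}
a minimum of exponentially many terms. For the H-matrix radius he proved $\delta^*\geq\rr(\cmp A)$ in monotone absolute norms and, in the spectral norm,
\begin{align}\label{eqOld}
\frac{k-\|kI_n-\cmp A\|}{\sqrt n}\leq\delta^*\leq
\min\{k-\rho(kI_n-\cmp A),\ \sigma_{\min}(A)\}.
\end{align}
Here $k$ is sufficiently large, and the norm on the left is the Frobenius norm or the induced $1$- or $\infty$-norm. The lower bound may be negative, and the ratio of the two bounds is $\sqrt n$ already for $A=I_n$. We know of no later improvement of this factor and of no result on the complexity of computing $\delta^*$.

Matrix nearness problems in general are surveyed in \cite{NofPol}. The closest solved problem is the distance of a positive system to instability \cite{SonHin,GugPro}, where a nonnegative perturbation of rank one is optimal. For H-matrices and the spectral norm the optimal perturbation may have full rank, and it depends on the signs of the entries of $A$.

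\paragraph{Results and the structure of the paper.}
Section~\ref{sAbs} gives the exact radius for monotone absolute norms. It also shows that no estimate based on $\cmp A$ alone can improve the factor $\sqrt n$ for the spectral norm. Section~\ref{sRound} prepares a rounding tool. Section~\ref{sSpec} contains the main result, Theorem~\ref{thmMain}: a polynomial-time $(5+\eps)$-approximation of $\delta^*$ for every H-matrix. Section~\ref{sHard} shows that some constant factor is unavoidable (Theorem~\ref{thmHard}), and that nothing similar is possible for the P-matrix radius \eqref{eqPrad}.

Complexity refers to the bit model with rational input. To \emph{approximate $\delta^*$ within a factor $\theta$} means to return a number in $[\delta^*,\theta\delta^*]$. We use the ellipsoid method in the following standard form \cite[Section~4.3]{GLS}. Let a convex body be given by a polynomial-time membership test, an inner ball and an outer ball. Let a convex function on it have a Lipschitz constant of polynomial bit size and be computable to $k$ bits in polynomial time. Then the function can be minimized with an absolute error $2^{-k}$ in time polynomial in $k$ and the input size.

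\section{Absolute norms}\label{sAbs}

\paragraph{H-matrix radius.}
For monotone absolute norms, the lower bound from \cite{Hla} is exact. The proof is the Perron--Frobenius argument familiar from positive systems \cite{SonHin}.

\begin{theorem}\label{thmAbs}
In every monotone absolute norm, $\delta^*=\rr(\cmp A)$.
\end{theorem}

\begin{proof}
Only $\delta^*\leq\rr(M)$, where $M:=\cmp A$, remains to be shown. Let $M-Y$ be singular with $\|Y\|=\rr(M)$. Then $\lambda:=\rho(M^{-1}|Y|)\geq\rho(M^{-1}Y)\geq1$. A Perron vector $v\geq0$ of $M^{-1}|Y|$ satisfies $Mv=\lambda^{-1}|Y|v\leq|Y|v$, so $M-|Y|$ is not an M-matrix.

Put $x_{ij}:=s_{ij}|y_{ij}|$ for $i\neq j$ and $x_{ii}:=-\min\{a_{ii},|y_{ii}|\}$. Then $\|X\|\leq\|Y\|$. Either $A+X$ has a zero diagonal entry, or $\cmp{A+X}=M-|Y|$. In both cases $A+X$ is not an H-matrix.
\end{proof}

\paragraph{Consequences for the spectral norm.}
Since $\|X\|_2\leq\|X\|_F\leq\sqrt n\|X\|_2$ and $\|X\|_{\max}\leq\|X\|_2\leq n\|X\|_{\max}$, the radius in the spectral norm satisfies
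\begin{align}\label{eqCrude}
\frac{\sigma_{\min}(\cmp A)}{\sqrt n}\leq\delta^*\leq\sigma_{\min}(\cmp A),
\qquad
\frac{1}{e^T\cmp A^{-1}e}\leq\delta^*\leq\frac{n}{e^T\cmp A^{-1}e}.
\end{align}
The comparison matrix does not determine $\delta^*$ more precisely than within $\sqrt n$.

\begin{example}
Let $H$ be a Hadamard matrix of order $n$, that is, $|H|=E$ and $HH^T=nI_n$. Choose the signs of its rows so that $h_{ii}=-1$. The matrices
$$
A_1=(n+1)I_n-E,\qquad A_2=(n+1)I_n+H
$$
have the same comparison matrix $A_1$, and $\sigma_{\min}(A_1)=1$. For both of them, \eqref{eqOld} and \eqref{eqCrude} give $1/\sqrt n\leq\delta^*\leq1$. If $\|X\|_2<1$, then $A_1+X$ has negative off-diagonal entries and a positive definite symmetric part, so it is an M-matrix. Hence $\delta^*(A_1)=1$. On the other hand, $\cmp{A_2+H/n}=A_1-E/n$ is singular, so $\delta^*(A_2)=1/\sqrt n$.
\end{example}

The value $\delta^*(I_2)=1/\sqrt2$ was found in \cite{Hla}. Knowing the radii of all identity matrices would decide the Hadamard conjecture.

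\begin{proposition}
We have $\delta^*(I_n)=1/\sqrt n$ if and only if a Hadamard matrix of order $n$ exists.
\end{proposition}

\begin{proof}
For $H$ as above, $\cmp{I_n+H/n}=I_n-E/n$ is singular, so the lower bound in \eqref{eqCrude} is attained. Conversely, suppose that $\|X\|_2=1/\sqrt n$ and $I_n+X$ is not an H-matrix. As $\cmp{I_n+X}\geq I_n-|X|$, some nonzero $v\geq0$ satisfies $v\leq|X|v$. Thus
$$
1\leq\||X|\|_2\leq\|X\|_F\leq\sqrt n\|X\|_2=1.
$$
It follows that $|X|$ has rank one and $\sqrt nX$ is orthogonal. All rows and columns of $|X|$ have Euclidean norm $1/\sqrt n$, so $|X|=E/n$, and $nX$ is a Hadamard matrix.
\end{proof}

\section{Rounding in an interval matrix}\label{sRound}

Let $\underline Y\leq0\leq\overline Y$. A \emph{vertex} of the interval matrix $[\underline Y,\overline Y]$ is a matrix with $y_{ij}\in\{\underline y_{ij},\overline y_{ij}\}$ for all $i,j$. We shall need a vertex of small spectral norm.

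Dimension-free results of this kind go back to Lust-Piquard \cite{Lus} for entrywise domination and to Marcus, Spielman and Srivastava \cite{MSS} for signings. With a larger constant, the existence part of Lemma~\ref{lemRound} below can be deduced from Kyng, Luh and Song \cite{KLS}. Polynomial-time algorithms for related signing problems were found recently \cite{EzeJia,JSS,Xu,Bei}. In particular, the graph signing algorithms in \cite{JSS,Xu,Bei} delete and reinsert graph vertices under the control of a determinant, and our treatment of rows and columns is of the same type. We need unequal and asymmetric intervals and a small constant, so we give a direct proof.

\paragraph{A potential function.}
For a symmetric $B\in\R^{N\times N}$ with zero diagonal, put
$$
\Phi(B):=\min\{\tr D-\log\det(D-B);\ D\mbox{ diagonal},\ D\succ B\}.
$$
This is the usual logarithmic barrier problem for the dual of the max-cut relaxation. The objective is strictly convex and equals $\sum_i(\lambda_i-\log\lambda_i)$, where $\lambda_i$ are the eigenvalues of $D-B$. Hence there is a unique minimizer $D$, and
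$$
\Phi(B)\geq N=\Phi(0).
$$
By stationarity, $G:=(D-B)^{-1}$ has unit diagonal. Let $B_{[k]}$ be obtained from $B$ by replacing its $k$th row and column by zeros.

\begin{lemma}\label{lemPot}
The following hold.
\begin{enumerate}[(i)]
\item $\Phi\big(B+t(e_ke_l^T+e_le_k^T)\big)\leq\Phi(B)+2tg_{kl}+t^2$ for $k\neq l$ and $t\in\R$.
\item $\lambda_{\max}(B)<1+\max_k\big(\Phi(B)-\Phi(B_{[k]})\big)$.
\item For rational $B$, the value $\Phi(B)$ is computable to any given number of bits in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $B'$ be the perturbed matrix and $G'$ the corresponding inverse. Put $r:=g_{kl}$ and $r':=g'_{kl}$. From $\tr D=\tr(DG)=N+\tr(BG)$ we get $\Phi(B)=N+\tr(BG)+\log\det G$, and likewise for $B'$. Since $B=D-G^{-1}$ and $G'-G$ has zero diagonal,
$$
\Phi(B')-\Phi(B)=2tr'-\Delta,\qquad
\Delta:=\tr(G^{-1}G')-N-\log\det(G^{-1}G').
$$
The number $\Delta$ is twice the Kullback--Leibler divergence of the centred Gaussian distribution with covariance $G'$ from the one with covariance $G$. This divergence does not increase on passing to the marginals in the coordinates $k,l$. Evaluating the same expression for these $2\times2$ covariance matrices, and writing $\psi(r):=-\log(1-r^2)$, we obtain
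$$
\Delta\geq\psi(r')-\psi(r)-\psi'(r)(r'-r)\geq(r'-r)^2,
$$
because $\psi''\geq2$. Therefore $\Phi(B')-\Phi(B)\leq2tr+2t(r'-r)-(r'-r)^2\leq2tr+t^2$.

(ii) Let $D'$ be $D$ with $d_{kk}$ replaced by $1$. Then $D'-B_{[k]}$ is the direct sum of $(1)$ and a principal submatrix of $D-B$. It is positive definite, and its determinant is $g_{kk}\det(D-B)=\det(D-B)$. Hence $\Phi(B_{[k]})\leq\Phi(B)-d_{kk}+1$. Finally, $B\prec D$ gives $\lambda_{\max}(B)<\max_kd_{kk}$.

(iii) We have $|g_{kl}|\leq1$ and $G\preceq NI_N$, and $(D-B)G=I_N$ gives $d_{kk}\leq1+\sum_l|b_{kl}|$. So the minimizer lies in the convex body described by $D-B\succeq I_N/N$ and $d_{kk}\leq2+\sum_l|b_{kl}|$ for all $k$. This body contains the unit cube $1\leq d_{kk}-\sum_l|b_{kl}|\leq2$. The partial derivatives of the objective are bounded by $N$ on the body, so the ellipsoid method applies.
\end{proof}

\paragraph{A vertex of small norm.}

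\begin{lemma}\label{lemRound}
Let $\underline Y\leq0\leq\overline Y$ be $n\times n$ matrices. Suppose that all row and column sums of $|\underline Y|\circ\overline Y$ are at most $\omega^2$, where $\omega>0$. Then some vertex $Y$ satisfies $\|Y\|_2\leq2\omega$. For rational data and $\eps\in(0,1]$, a vertex with $\|Y\|_2\leq(2+\eps)\omega$ can be found in time polynomial in the input size and $1/\eps$.
\end{lemma}

\begin{proof}
Scale so that $\omega=1$. Define the potential of $Y$ as $\Phi(B)$, where
$$
B=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}.
$$
Then $\lambda_{\max}(B)=\|Y\|_2$, and passing to $B_{[k]}$ erases one line (a row or a column) of $Y$.

To \emph{fill} an entry that is currently zero means to set it to whichever of $\underline y_{ij},\overline y_{ij}$ gives the smaller potential. The distribution with mean zero on these two values has second moment $|\underline y_{ij}|\overline y_{ij}$. By Lemma~\ref{lemPot}(i), filling increases the potential by at most this amount. Filling an erased line entry by entry thus increases it by at most $1$. Consequently, at a vertex of minimum potential we have $\Phi(B)\leq\Phi(B_{[k]})+1$ for all $k$, and Lemma~\ref{lemPot}(ii) gives $\|Y\|_2<2$.

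For the algorithm, evaluate potentials with an error at most $\xi:=\eps/(4n+4)$. Each choice of a smallest value then loses at most $2\xi$. Filling all entries of the zero matrix gives a vertex of potential at most $2n+n+2n^2\xi\leq4n$. While $\|Y\|_2>2+\eps$, which is a rational semidefiniteness test, form $2n$ candidates, each by erasing and refilling one line, and move to the best of them. By Lemma~\ref{lemPot}(ii), erasing some line decreases the potential by more than $1+\eps$. Each iteration therefore decreases it by at least $\eps-2n\xi-2\xi=\eps/2$. The potential is never below $2n$, so there are at most $4n/\eps$ iterations.
\end{proof}

\section{Spectral norm}\label{sSpec}

A perturbation $x_{ij}$ increases the modulus of an off-diagonal entry by $s_{ij}x_{ij}$, plus an extra amount if the entry changes its sign. We treat the extra amounts as independent variables $t_{ij}$, restricted only through row and column sums. The restriction is chosen so that it can be rounded by Lemma~\ref{lemRound} and becomes convex after a change of variables.

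\paragraph{Certificates.}
Given $X$ and $T\geq0$, put
$$
\varphi_{ij}:=t_{ij}(t_{ij}+2|a_{ij}|)+\big(\tfrac12t_{ij}+s_{ij}x_{ij}\big)_+^2,\qquad i\neq j.
$$
For $\delta>0$, a \emph{$\delta$-certificate} is a triple $(v,X,T)$, where $v>0$ and $T\geq0$ has zero diagonal, such that
\begin{subequations}\label{eqCert}
\begin{gather}
\|X\|_2\leq\delta,\label{c1}\\
(\cmp A-S\circ X-T)v\leq0,\label{c2}\\
\sum_{j\neq i}\varphi_{ij}\leq4\delta^2,\quad
\sum_{j\neq i}\varphi_{ji}\leq4\delta^2\qquad\mbox{for all }i.\label{c3}
\end{gather}
\end{subequations}
The next two lemmas show that a $\delta$-certificate exists for every $\delta>\delta^*$ and for no $\delta<\delta^*/5$.

\begin{lemma}\label{lemCert}
Let $\eps>0$ and $\delta\geq\delta^*+\eps$. There is a $\delta$-certificate with $\eta\leq v_i^2\leq1$ for all $i$, where
\begin{align}\label{eqEta}
\eta:=\left(\frac{\eps}{2n(\|A\|_\infty+n\delta)}\right)^2.
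\end{align}
If $|a_{ij}|\geq\delta^*$ for all $i\neq j$, then it can be chosen with $T=0$.
\end{lemma}

\begin{proof}
Let $X_0$ attain the radius. Move each off-diagonal entry of $A+X_0$ away from zero by $\eps/n$, moving zero entries in the direction $s_{ij}$. The result $A+X$ is still not an H-matrix, and $\|X\|_2\leq\delta$.

The off-diagonal entries of $C:=\cmp{A+X}$ are at most $-\eps/n$. By the Perron--Frobenius theorem, $Cv=\lambda v$ for some $v>0$, where $\lambda$ is the least real part of an eigenvalue of $C$. Thus $\lambda\leq0$. Normalize so that $v_j=\max_iv_i=1$. For $i\neq j$, the $i$th equation gives
$$
\eps/n\leq(c_{ii}-\lambda)v_i\leq2\|C\|_\infty v_i\leq2(\|A\|_\infty+n\delta)v_i,
$$
whence $v_i^2\geq\eta$.

For $i\neq j$ define
$$
t_{ij}:=|a_{ij}+x_{ij}|-|a_{ij}|-s_{ij}x_{ij}=2(-s_{ij}x_{ij}-|a_{ij}|)_+.
$$
Then $\cmp A-S\circ X-T\leq C$, with equality off the diagonal, and \eqref{c2} follows. If $t_{ij}=0$, then $\varphi_{ij}\leq x_{ij}^2$. If $t_{ij}>0$, then $\frac12t_{ij}+s_{ij}x_{ij}=-|a_{ij}|\leq0$, and
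$$
\varphi_{ij}=4(|x_{ij}|-|a_{ij}|)|x_{ij}|\leq4x_{ij}^2.
$$
Every row and column of $X$ has Euclidean norm at most $\delta$, which proves \eqref{c3}.

Under the last assumption, $s_{ij}(A+X_0)_{ij}\geq0$ for $i\neq j$. The same then holds for $A+X$, so $T=0$.
\end{proof}

\begin{lemma}\label{lemPert}
If a $\delta$-certificate exists, then there is $X'$ such that $\|X'\|_2\leq5\delta$ and $A+X'$ is not an H-matrix. For rational data and $\eps\in(0,1]$, a rational such $X'$ with the bound $(5+\eps)\delta$ can be computed from the certificate in time polynomial in the input size and $1/\eps$. If $T=0$, both bounds improve to $\delta$.
\end{lemma}

\begin{proof}
If $a_{ii}\leq\delta$ for some $i$, take $X':=-a_{ii}e_ie_i^T$. Otherwise $B:=A+X$ has a positive diagonal. For $i\neq j$ put $m_{ij}:=|a_{ij}|+s_{ij}x_{ij}+t_{ij}$. Whenever $i\neq j$ and $m_{ij}>|b_{ij}|$, let
$$
\underline y_{ij}:=-m_{ij}-b_{ij}<0,\qquad \overline y_{ij}:=m_{ij}-b_{ij}>0.
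$$
At all other positions let $\underline y_{ij}=\overline y_{ij}:=0$. In the former case, $b_{ij}^2=(|a_{ij}|+s_{ij}x_{ij})^2$ yields
$$
|\underline y_{ij}|\overline y_{ij}=m_{ij}^2-b_{ij}^2
=2|a_{ij}|t_{ij}+2t_{ij}\big(\tfrac12t_{ij}+s_{ij}x_{ij}\big)\leq\varphi_{ij},
$$
where we used $2tz\leq t^2+z_+^2$ for $t\geq0$. By \eqref{c3}, Lemma~\ref{lemRound} applies with $\omega=2\delta$. It gives a vertex $Y$ with $\|Y\|_2\leq4\delta$, or with $\|Y\|_2\leq(4+\eps)\delta$ in polynomial time.

The diagonal of $Y$ is zero, and $|b_{ij}+y_{ij}|\geq m_{ij}$ for all $i\neq j$. Hence $X':=X+Y$ satisfies
$$
\cmp{A+X'}\leq\cmp A-S\circ X-T.
$$
By \eqref{c2} we have $\cmp{A+X'}v\leq0$, so $A+X'$ is not an H-matrix. If $T=0$, then $m_{ij}\leq|b_{ij}|$ everywhere, and $Y=0$.
\end{proof}

\paragraph{Convex reformulation.}
System \eqref{eqCert} is not convex in $(v,X,T)$. We take the squares of the entries of $v$ as variables. This substitution is known from quadratic programs with nonpositive off-diagonal coefficients \cite{KimKoj}, which have been applied to robust stability of positive systems \cite{ColSmi}. Here we also rescale $X$ and $T$.

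For $\delta>0$ and $\eta\in(0,1)$, consider the box of all $(p,Z,W)$ with
$$
\eta\leq p_i\leq1,\qquad |z_{ij}|\leq\delta,\qquad 0\leq w_{ij}\leq|a_{ij}|+2\delta,
$$
where the variables $w_{ij}$ are present for $i\neq j$ only. With a point of the box associate
\begin{align}\label{eqSubst}
v_i:=\sqrt{p_i},\qquad x_{ij}:=\frac{z_{ij}}{v_iv_j},\qquad
t_{ij}:=\left(\frac{w_{ij}}{v_iv_j}-|a_{ij}|\right)_+\ (i\neq j),\qquad t_{ii}:=0.
\end{align}
Put $P:=\diag(p)$, and let $\Gamma(p,Z,W)$ be the maximum of the following $3n+1$ functions:
\begin{subequations}
\begin{gather}
\lambda_{\max}\begin{pmatrix}-\delta P&Z\\Z^T&-\delta P\end{pmatrix},\label{g1}\\
a_{ii}p_i-\sum_js_{ij}z_{ij}-\sum_{j\neq i}w_{ij},\qquad i=1,\dots,n,\label{g2}\\
p_i\Big(\sum_{j\neq i}\varphi_{ij}-4\delta^2\Big),\quad
p_i\Big(\sum_{j\neq i}\varphi_{ji}-4\delta^2\Big),\qquad i=1,\dots,n.\label{g3}
\end{gather}
\end{subequations}

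\begin{lemma}\label{lemConv}
Let $0<\eps\leq1\leq\delta$, and let $\eta$ be given by \eqref{eqEta}.
\begin{enumerate}[(i)]
\item The function $\Gamma$ is convex on the box.
\item If $\delta\geq\delta^*+\eps$, then $\min\Gamma\leq0$.
\item If $\Gamma(p,Z,W)\leq\eps\eta$, then $(v,X-2\eps I_n,T)$ is a $(\delta+4\eps)$-certificate, and each inequality in \eqref{eqCert} holds with slack at least $\eps\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Function \eqref{g1} is convex and \eqref{g2} is linear. For \eqref{g3}, substitution gives
$$
p_i\varphi_{ij}=\left(\frac{w_{ij}^2}{p_j}-a_{ij}^2p_i\right)_++\frac{(h_{ij})_+^2}{p_j},
\qquad
h_{ij}:=\tfrac12\big(w_{ij}-|a_{ij}|\sqrt{p_ip_j}\big)_++s_{ij}z_{ij}.
$$
The first summand is convex because $w^2/p$ is. The function $h_{ij}$ is convex because $\sqrt{p_ip_j}$ is concave. Since $(h,p)\mapsto h_+^2/p$ is convex and nondecreasing in $h$, the second summand is convex too. The formula for $p_j\varphi_{ij}$ is the same with $p_i$ and $p_j$ interchanged.

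(ii) Take the certificate from Lemma~\ref{lemCert}, and put $p_i:=v_i^2$, $z_{ij}:=v_iv_jx_{ij}$ and $w_{ij}:=v_iv_j(|a_{ij}|+t_{ij})$. This point lies in the box, since $t_{ij}^2\leq\varphi_{ij}\leq4\delta^2$, and \eqref{eqSubst} returns the certificate. The matrix in \eqref{g1} is congruent to
$\left(\begin{smallmatrix}-\delta I_n&X\\X^T&-\delta I_n\end{smallmatrix}\right)\preceq0$.
Function \eqref{g2} equals $v_i$ times the $i$th entry of the left-hand side of \eqref{c2}. Functions \eqref{g3} are nonpositive by \eqref{c3}.

(iii) We have $\eps\eta\leq\eps p_i$ for all $i$. The same congruence therefore gives $\|X\|_2\leq\delta+\eps$. Since $w_{ij}\leq v_iv_j(|a_{ij}|+t_{ij})$, the bound on \eqref{g2} gives $(\cmp A-S\circ X-T)v\leq\eps v$. The sums in \eqref{c3} are at most $4\delta^2+\eps\leq4(\delta+4\eps)^2-\eps$.

Subtracting $2\eps I_n$ from $X$ does not change the numbers $\varphi_{ij}$. It makes the norm at most $\delta+3\eps$. As $s_{ii}=-1$, it makes the left-hand side of \eqref{c2} at most $-\eps v\leq-\eps\eta e$.
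\end{proof}

\paragraph{Approximation of the radius.}

\begin{theorem}\label{thmMain}
There is a deterministic algorithm that, given a rational H-matrix $A$ and a rational $\eps\in(0,1]$, computes a rational matrix $X$ such that $A+X$ is not an H-matrix and
$$
\delta^*\leq\|X\|_2\leq(5+\eps)\delta^*.
$$
Its running time is polynomial in the input size and $1/\eps$.
\end{theorem}

\begin{proof}
Scale $A$ so that $e^T\cmp A^{-1}e=1$. Then $1\leq\delta^*\leq n$ by \eqref{eqCrude}. For $\delta=1,1+\eps,1+2\eps,\dots$ do the following, with $\eta$ from \eqref{eqEta}. Find a rational point of the box that minimizes $\Gamma$ up to an error $\eps\eta/3$. Evaluate $\Gamma$ there up to an error $\eps\eta/3$, and stop if the computed value is at most $2\eps\eta/3$.

On the box, $\Gamma$ is convex, is computable to any precision in polynomial time, and has a Lipschitz constant polynomial in $n$, $\delta$, $\|A\|_\infty$ and $1/\eta$. So each step takes polynomial time by the ellipsoid method. By Lemma~\ref{lemConv}(ii), the procedure stops at some $\delta\leq\delta^*+2\eps$, after $O(n/\eps)$ steps.

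At the final point we have $\Gamma\leq\eps\eta$, and Lemma~\ref{lemConv}(iii) provides a $(\delta+4\eps)$-certificate. Because of the slack, it remains a certificate when its entries are rounded to polynomially many bits, keeping $v>0$, $T\geq0$ and $t_{ii}=0$. Lemma~\ref{lemPert} now yields a perturbation of norm at most
$$
(5+\eps)(\delta^*+6\eps)\leq(5+\eps)(1+6\eps)\delta^*\leq(5+37\eps)\delta^*.
$$
It remains to run the procedure with $\eps/37$ in place of $\eps$.
\end{proof}

The factor $5$ is needed only because of small off-diagonal entries.

\begin{corollary}\label{corLarge}
Suppose that $|a_{ij}|\geq\delta^*$ for all $i\neq j$. By \eqref{eqCrude}, it suffices that $|a_{ij}|\geq\sigma_{\min}(\cmp A)$. Then Theorem~\ref{thmMain} holds with the factor $1+\eps$.
\end{corollary}

\begin{proof}
Eliminate $W$ by setting $w_{ij}:=|a_{ij}|\sqrt{p_ip_j}$, so that $T=0$. Functions \eqref{g2} remain convex, and so do \eqref{g3}, since now $p_i\varphi_{ij}=(s_{ij}z_{ij})_+^2/p_j$. Lemma~\ref{lemConv} remains valid by the last part of Lemma~\ref{lemCert}. The algorithm thus finds a certificate with $T=0$, and the last part of Lemma~\ref{lemPert} applies.
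\end{proof}

\section{Hardness of approximation}\label{sHard}

\paragraph{H-matrix radius.}
We use the following theorem of Feige \cite[Proposition~2.1.2]{Fei}. Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some constant $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses. We call the latter formulas \emph{far from satisfiable}.

We also need the fact that the nuclear norm is almost additive when one summand has low rank.

\begin{lemma}\label{lemNuc}
If $R,B\in\R^{n\times n}$ and $R$ has rank $r$, then
$$
0\leq\|R\|_*+\|B\|_*-\|R+B\|_*\leq3r\|B\|_2.
$$
\end{lemma}

\begin{proof}
The left inequality is the triangle inequality. Let $P,Q$ be the orthogonal projections onto the column and row spaces of $R$, and put $P':=I_n-P$, $Q':=I_n-Q$. For every $M$ we have $PMQ+P'MQ'=\frac12\big(M+(P-P')M(Q-Q')\big)$, and $P-P'$, $Q-Q'$ are orthogonal. Hence
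$$
\|R+B\|_*\geq\|R+PBQ\|_*+\|P'BQ'\|_*.
$$
Now $P'BQ'=B-PB-P'BQ$, and each of $PBQ$, $PB$ and $P'BQ$ has nuclear norm at most $r\|B\|_2$.
\end{proof}

\begin{theorem}\label{thmHard}
There is a constant $\theta>1$ such that it is NP-hard to approximate the H-matrix radius in the spectral norm within the factor $\theta$. This holds even for symmetric, strictly diagonally dominant matrices with a positive diagonal.
\end{theorem}

\begin{proof}
Take a formula as above, and let $q$ be the total number of its variables and clauses. There are at least $q/2$ clauses. All constants below are independent of the formula, and we may assume that $q$ is large.

\emph{Step 1: encoding by orthogonal rows.}
We build a matrix $K$ with entries $0,\pm1$ and one row for each variable and each clause. A variable $x$ \emph{owns} two columns, $(x,\mathrm{true})$ and $(x,\mathrm{false})$. A clause $C$ owns seven columns $(C,\alpha)$, one for each assignment $\alpha$ of its variables that satisfies it. Whenever $x$ occurs in $C$, put $1$ in row $C$ and column $(x,\mathrm{true})$, and put $-1$ in row $x$ and every column $(C,\alpha)$ with $\alpha(x)=\mathrm{true}$. All other entries are zero.

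For each pair of distinct rows with inner product $d\neq0$, append $|d|$ columns whose only nonzero entries are $1$ and $-\sgn d$ in these two rows. The rows are now orthogonal and still have $O(1)$ nonzero entries. Append columns with a single entry $1$ until every row has exactly $c^2-1$ nonzero entries, where $c$ is a fixed, sufficiently large integer. The resulting $q\times q'$ matrix satisfies
$$
KK^T=(c^2-1)I_q,\qquad q\leq q'=O(q),
$$
and has $O(1)$ nonzero entries in each row and column. Put $n:=q+q'$.

Call a position $(i,j)$ \emph{free} if row $i$ owns column $j$. The matrix $K$ vanishes at the free positions. A \emph{selection} is a $q\times q'$ zero-one matrix $U$ supported on the free positions, and $\#U$ is its number of ones. Consider the integer matrix
$$
F:=(K+U)(K+U)^T-c^2I_q=UU^T-I_q+KU^T+UK^T.
$$
Its $i$th diagonal entry vanishes if and only if row $i$ selects exactly one column. An off-diagonal entry can be nonzero only for a variable $x$ and a clause $C$ containing it. If both these rows select exactly one column, this entry vanishes if and only if the two selected columns give $x$ the same value.

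Thus a satisfying assignment gives a selection with $F=0$. Suppose instead that the formula is far from satisfiable, and let $U$ be any selection. Give each variable its selected value if this is unique, and an arbitrary value otherwise. For each violated clause $C$, one of the entries $f_{CC}$, $f_{xx}$, $f_{xC}$ with $x$ in $C$ is nonzero. Each entry serves at most five clauses, so $\|F\|_F^2\geq\gamma q/10$.

Let $\sigma_1,\dots,\sigma_q$ be the singular values of $K+U$. They are $O(1)$, because the absolute row and column sums are bounded. Moreover, $\|F\|_F^2=\sum_i(\sigma_i-c)^2(\sigma_i+c)^2$. Since $\sum_i\sigma_i^2=(c^2-1)q+\#U$, we have
$$
\nu(U):=\|K+U\|_*-\frac{\#U}{2c}=\nu_0-\frac1{2c}\sum_i(\sigma_i-c)^2,
\qquad \nu_0:=\frac{(2c^2-1)q}{2c}.
$$
Hence, for a constant $\gamma_1>0$,
\begin{align}\label{eqGap}
\max_U\nu(U)\ \begin{cases}
=\nu_0&\mbox{if the formula is satisfiable},\\
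\leq\nu_0-\gamma_1n&\mbox{if it is far from satisfiable}.
\end{cases}
\end{align}

\emph{Step 2: the matrix $A$.}
Colour the columns of $K$ greedily with $O(1)$ colours so that, in each row, the nonzero and the free positions all have different colours. Define a $q\times q'$ matrix $R_0$ as follows. In row $i$, it equals $-k_{ij}$ on the whole colour class of each $j$ with $k_{ij}\neq0$, and it equals $-1$ on all other classes. Thus $R_0$ has $O(1)$ distinct columns and equals $-1$ at the free positions. For selections $U,U'$ put
$$
R:=\begin{pmatrix}-E&R_0\\R_0^T&-E\end{pmatrix},\qquad
S_{U,U'}:=R+2\begin{pmatrix}0&K+U\\(K+U')^T&0\end{pmatrix}.
$$
These are $n\times n$ matrices with entries $\pm1$. The rank of $R$ is $O(1)$, so $\|R\|_*=O(n)$, and Lemma~\ref{lemNuc} gives
\begin{align}\label{eqAdd}
\|S_{U,U'}\|_*=\|R\|_*+2\|K+U\|_*+2\|K+U'\|_*+O(1).
\end{align}
In particular, $n=\|S_{U,U'}\|_F\leq\|S_{U,U'}\|_*\leq\kappa n$ for a constant $\kappa\geq1$.

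In an $n\times n$ matrix, call free the free positions of the upper right block and their transposes. Each row has at most seven of them. Let $S:=S_{0,0}$. Compute $\tau$ such that $n\tau$ is an integer within distance $1$ of $\|R\|_*+4\nu_0$. Then $0<\tau=O(1)$. Define, for $i\neq j$,
$$
a_{ij}:=\begin{cases}-1/(2c)&\mbox{if $(i,j)$ is free},\\ ns_{ij}&\mbox{otherwise},\end{cases}
\qquad\mbox{and}\qquad a_{ii}:=\tau+\sum_{j\neq i}|a_{ij}|.
$$
The matrix $A$ is constructed in polynomial time. It is symmetric and strictly diagonally dominant, its sign matrix is $S$, and $\cmp Ae=\tau e$.

\emph{Step 3: the total loss of diagonal dominance.}
For $\|X\|_2\leq2$ put $\ell(X):=e^T(\cmp A-\cmp{A+X})e$. The entries of $A$ outside the free positions have modulus at least $2$, so each of them contributes $s_{ij}x_{ij}$ to $\ell(X)$. A free position contributes
$$
\Big|x_{ij}-\frac1{2c}\Big|-\frac1{2c}=-x_{ij}+\max_{u\in\{0,1\}}u\Big(2x_{ij}-\frac1c\Big).
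$$
Thus $\ell(X)=\max_{U,U'}\big(\tr(S_{U,U'}^TX)-(\#U+\#U')/c\big)$. For $0\leq\delta\leq2$ it follows that
$$
g(\delta):=\max_{\|X\|_2\leq\delta}\ell(X)
=\max_{U,U'}\Big(\delta\|S_{U,U'}\|_*-\frac{\#U+\#U'}{c}\Big).
$$
This is a maximum of affine functions with slopes in $[n,\kappa n]$. By \eqref{eqAdd},
$$
g(1)=\|R\|_*+4\max_U\nu(U)+O(1).
$$
Fix a rational $\beta$ with $0<\beta\leq\min\{1/2,\gamma_1/\kappa\}$. By \eqref{eqGap}, for large $n$,
\begin{subequations}
\begin{align}
g(1+\beta)&\geq n(\tau+\beta/2)&&\mbox{if the formula is satisfiable},\label{eqYes}\\
g(1+2\beta)&\leq n(\tau-\beta/2)&&\mbox{if it is far from satisfiable}.\label{eqNo}
\end{align}
\end{subequations}

\emph{Step 4: the radius.}
The matrix $L:=\cmp A-\tau I_n$ is symmetric and $Le=0$. For $u\perp e$,
$$
u^TLu=\sum_{i<j}|a_{ij}|(u_i-u_j)^2\geq n(n-14)\|u\|_2^2.
$$
Indeed, the sum of $(u_i-u_j)^2$ over all pairs is $n\|u\|_2^2$, and over the free pairs it is at most $14\|u\|_2^2$. For $\|X\|_2\leq2$ we also have $\|\cmp{A+X}-L\|_2\leq\tau+\|X\|_F=O(\sqrt n)$. In an orthonormal basis beginning with $e/\sqrt n$, the matrix $\cmp{A+X}$ therefore takes the form
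$$
\begin{pmatrix}\mu&y^T\\z&Q\end{pmatrix},\qquad
\mu=\tau-\frac{\ell(X)}n,\quad \|y\|_2,\|z\|_2=O(\sqrt n),\quad
\frac{Q+Q^T}2\succeq\frac{n^2}2I_{n-1}.
$$
In particular, $\det Q>0$ and $y^TQ^{-1}z=O(1/n)$.

In case \eqref{eqYes}, some $X$ with $\|X\|_2\leq1+\beta$ has $\mu\leq-\beta/2$. Then $\det\cmp{A+X}=(\mu-y^TQ^{-1}z)\det Q<0$, so $\cmp{A+X}$ is not an M-matrix. Hence $\delta^*\leq1+\beta$.

In case \eqref{eqNo}, every $X$ with $\|X\|_2\leq1+2\beta$ has $\mu\geq\beta/2$. In the symmetric part of the block matrix, the Schur complement of the lower right block is $\mu-O(1/n)>0$. The symmetric part is thus positive definite, all eigenvalues of $\cmp{A+X}$ have positive real parts, and $A+X$ is an H-matrix. Hence $\delta^*>1+2\beta$.

An approximation within $\theta:=(1+2\beta)/(1+\beta)$ distinguishes the two cases.
\end{proof}

The matrices in this proof have $\delta^*\leq\sigma_{\min}(\cmp A)=\tau=O(1)$. They violate the assumption of Corollary~\ref{corLarge} in at most seven entries of each row.

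\paragraph{P-matrix radius.}
Recognizing P-matrices is co-NP-complete by Coxson's theorem \cite{Cox}. A short argument in the same spirit shows that \eqref{eqPrad} has no counterpart of Theorem~\ref{thmMain}, even when the input is known to be a P-matrix.

\begin{proposition}
For every fixed integer $d\geq1$, it is NP-hard to approximate the radius $\delta_P^*$ of an $n\times n$ P-matrix within the factor $2^{n^d}$.
\end{proposition}

\begin{proof}
Consider the subset sum problem $w^Ts=b$, $s\in\{0,1\}^k$, with positive integer data. Put $\Lambda:=(e^Tw+b)^2+1$ and
$$
h(s,t):=(w^Ts-b)(w^Tt-b)+\Lambda\sum_i(s_i+t_i-2s_it_i)=b^2+u^Ts+u^Tt+s^TBt,
$$
where $u:=\Lambda e-bw$ and $B:=ww^T-2\Lambda I_k$. On zero-one vectors $h$ is a nonnegative integer, and it vanishes exactly when $s=t$ is a solution. For $\eta\in(0,1]$ and $n:=2k+1$, let
$$
A:=\begin{pmatrix}b^2+\eta&e^T&-u^T\\-u&I_k&B\\e&0&I_k\end{pmatrix}.
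$$
The principal minors avoiding the first index equal $1$. By the Schur complement formula, the others equal $h(s,t)+\eta$, where $s,t$ indicate the indices chosen in the last two blocks. So $A$ is a P-matrix.

If there is a solution, then $A-\eta e_1e_1^T$ is not a P-matrix, and $\delta_P^*\leq\eta$. Otherwise all principal minors are at least $1$. Let $\Omega$ be the sum of the moduli of the entries of $A$ for $\eta=1$. All singular values of all principal submatrices are at most $\Omega$, so \eqref{eqPrad} gives $\delta_P^*\geq\Omega^{1-n}$. The choice $\eta:=2^{-n^d-1}\Omega^{1-n}$ has polynomial bit size and separates the two cases.
\end{proof}

\section{Conclusion}

In the spectral norm, the tolerance radii considered in \cite{Hla} fall into three groups, provided $\mathrm{P}\neq\mathrm{NP}$. Those given there by polynomially many singular values can be computed to any precision. The H-matrix radius can be approximated within $5+\eps$, together with a perturbation attaining the estimate, but it has no polynomial-time approximation scheme. The P-matrix radius cannot be approximated even within exponential factors. We have not determined the best factor for H-matrices; it lies between the constant of Theorem~\ref{thmHard} and $5$.

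\begin{thebibliography}{99}

\bibitem{Bei}
J.~Beiruty. An improved bound for Bilu--Linial graph signings in deterministic polynomial time. arXiv:2612.00571, 2026.

\bibitem{BerPle}
A.~Berman and R.~J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, Philadelphia, 1994.

\bibitem{ColSmi}
M.~Colombino and R.~S. Smith. A convex characterization of robust stability for positive and positively dominated linear systems. \emph{IEEE Trans. Automat. Control}, 61:1965--1971, 2016.

\bibitem{Cox}
G.~E. Coxson. The P-matrix problem is co-NP-complete. \emph{Math. Program.}, 64:173--178, 1994.

\bibitem{EzeJia}
E.~Ezeunala and H.~Jiang. Kadison--Singer in deterministic polynomial time. arXiv:2609.17266, 2026.

\bibitem{Fei}
U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45:634--652, 1998.

\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, Berlin, 1988.

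\bibitem{GugPro}
N.~Guglielmi and V.~Yu. Protasov. On the closest stable/unstable nonnegative matrix and related stability radii. arXiv:1802.03054, 2018.

\bibitem{Hla}
M.~Hlad\'{\i}k. Tolerances, robustness and parametrization of matrix properties related to optimization problems. arXiv:1709.07629, 2017. Journal version: \emph{Optimization}, 68:667--690, 2019.

\bibitem{JSS}
A.~Jadbabaie, A.~Saberi, and S.~Sra. Kadison--Singer partitions and Bilu--Linial graph signings in polynomial time. arXiv:2609.23855, 2026.

\bibitem{KimKoj}
S.~Kim and M.~Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. \emph{Comput. Optim. Appl.}, 26:143--154, 2003.

\bibitem{KLS}
R.~Kyng, K.~Luh, and Z.~Song. Four deviations suffice for rank 1 matrices. \emph{Adv. Math.}, 375:107366, 2020.

\bibitem{Lus}
F.~Lust-Piquard. On the coefficient problem: a version of the Kahane--Katznelson--de Leeuw theorem for spaces of matrices. \emph{J. Funct. Anal.}, 149:352--376, 1997.

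\bibitem{MSS}
A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. \emph{Ann. of Math.}, 182:307--325, 2015.

\bibitem{NofPol}
V.~Noferini and F.~Poloni. Matrix nearness problems revisited. arXiv:2610.40313, 2026.

\bibitem{PolRoh}
S.~Poljak and J.~Rohn. Checking robust nonsingularity is NP-hard. \emph{Math. Control Signals Systems}, 6:1--9, 1993.

\bibitem{SonHin}
N.~K. Son and D.~Hinrichsen. Robust stability of positive continuous time systems. \emph{Numer. Funct. Anal. Optim.}, 17:649--659, 1996.

\bibitem{Xu}
Z.~Xu. A deterministic polynomial-time algorithm for the Bilu--Linial signing problem on bipartite graphs. arXiv:2610.09972, 2026.

\end{thebibliography}

\end{document}
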